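# Choosing the Graph Makes Neural Tangent Kernels as Powerful as Dense Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel (NTK) of a graph neural network (GNN) depends on its graph. Khalafi, Sihag and Ribeiro proposed to choose the graph by aligning this kernel with the labels, and their lower bounds point to the cross-covariance graph. We determine what the best graph achieves when the GNN is deep. For arbitrary bounded data and many nodes, kernel gradient descent on the best graph attains exactly the limiting loss of the best fully connected networks of bounded depth, bounded operator norms, and width proportional to the number of nodes. No nodes are added, and neither the depth nor the number of gradient steps depends on the number of nodes. Suitable graphs exist near every given graph, and one graph can serve any fixed number of unrelated tasks. The cost is depth: $T$ linear tasks at accuracy $\varepsilon$ need $(1/\varepsilon)^{\Theta(T)}$ layers, whatever the width. The proof stores arbitrarily many matrices in one, using a flow from the recent solution of the free group factor problem.

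## 1 Introduction

Many regression problems have vector inputs and outputs but come with no graph. To apply a GNN one must first choose a graph shift operator (GSO), for example the input covariance (Sihag et al., 2022). This paper asks how much that choice can accomplish.

**Neural Tangent Kernel.** A sufficiently wide network trains like a linear model whose kernel $\Theta$ is fixed at initialization (Jacot et al., 2018). Progress then depends on the position of the labels relative to the eigenvectors of $\Theta$ (Arora et al., 2019). The *alignment* $y^{\sf T}\Theta y$ summarizes this position. No features are learned in this regime.

**GNNs and NTKs.** The kernel of a GNN is a function of the GSO $S$ (Du et al., 2019). Khalafi et al. (2023) therefore posed graph selection as the maximization of alignment over $S$. For graph filters and two-layer GNNs, they maximized lower bounds and arrived at the cross-covariance $C_{XY}$. This leaves open which tasks admit a good graph, what loss the best graph reaches, and whether a good graph must resemble $C_{XY}$.

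We answer these questions for deep GNNs. Let $\mathcal L_{L,t}(S)$ be the loss after $t$ steps of kernel gradient descent with $L$ layers. Let $\mathrm{opt}_n(P,B)$ be the best loss of a fully connected network with $P$ layers, width at most $Bn$, and operator norms at most $B$. For every sequence of bounded tasks on $n$ nodes, we prove

$$
\inf_{L,t}\ \limsup_{n\to\infty}\ \inf_{S}\ \mathcal L_{L,t}(S)\;=\;\inf_{P,B}\ \limsup_{n\to\infty}\ \mathrm{opt}_n(P,B). \tag{1}
$$

A count of parameters suggests that (1) should fail. The networks on the right have about $PB^2n^2$ weights. The graph has only $n(n+1)/2$, and the GNN sees them only through matrix-vector products.

**Contributions.**

- We prove (1), with bounds that are uniform over all data (Theorem 2). It follows that a task admits a graph with non-vanishing alignment if and only if a dense network of the above kind beats the zero predictor by a constant.
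- We show that a suitable graph can be found in every operator-norm ball, and for several tasks at once. Both statements are false for graph filters.
- We determine the depth needed for one graph to serve $T$ linear tasks, up to a constant in the exponent (Theorem 3).
- As the main tool, we give fixed words in eight unitary matrices that approximate every $N$-tuple of large unitary matrices in operator norm (Theorem 1). The proof builds on a flow due to OpenAI (2026). Appendix A describes what is borrowed.

## 2 Alignment and Gradient Descent for Deep GNNs

A *task* on $n$ nodes is a probability law of $(x,y)\in[-1,1]^n\times[-1,1]^n$. It may be an empirical law, so our statements apply to training error as well as to population risk.

We write $\|\cdot\|$ for the operator norm of a matrix and for the norm of a vector in a Hilbert space. If $Z$ has $n$ rows $Z_i$ in a Hilbert space, we put $\|Z\|_n^2=\frac1n\sum_i\|Z_i\|^2$. The loss of a predictor $f$ is

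$$\mathcal L(f)=\mathbb E\,\|f(x)-y\|_n^2 .$$

GSOs range over the set $\mathbb S_n$ of real symmetric $n\times n$ matrices with $\|S\|\le1$. The number of filter taps $K\ge2$ is fixed throughout. We abbreviate

$$Z^S=[Z,\ SZ,\ \dots,\ S^{K-1}Z],\qquad\text{so that}\qquad \|Z^S\|_n\le\sqrt K\,\|Z\|_n .$$

Entrywise clipping to $[-R,R]$ is denoted by $[\,\cdot\,]_R$.

**Definition 1 (GNN).** A GNN with $L$ layers and taps $H_1,\dots,H_{L-1},h$ computes

$$Q_0=[x,\mathbf 1],\qquad Q_\ell=\tanh(Q_{\ell-1}^SH_\ell)\quad(1\le\ell<L),\qquad \Phi(x;S)=Q_{L-1}^Sh .$$

Its width is the largest number of columns of any $Q_\ell$. The same taps define a map for every $n$ and $S$. The constant column supplies biases, without which every such GNN would be an odd function.

As in the main analysis of Khalafi et al. (2023), we take infinitely wide Gaussian hidden layers and train the last layer. The resulting kernel has the following standard description. Put $\mathcal H_0=\mathbb R^2$ and $\varphi_0=[x,\mathbf 1]$. Let $g_\ell$ be the centered Gaussian process on $\mathcal H_{\ell-1}^K$ with covariance $\langle u,u'\rangle$, and let $\mathcal H_\ell$ be the $L^2$ space of this process. Define

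$$\sigma_\ell(u)=\tanh g_\ell(u)\in\mathcal H_\ell,\qquad \varphi_\ell=\sigma_\ell(\varphi_{\ell-1}^S),$$

where $\sigma_\ell$ acts on each row. The maps $\sigma_\ell$ are $1$-Lipschitz, take values in the unit ball, and do not depend on $n$ or $S$.

**Definition 2 (NTK and alignment).** For $L\ge2$ put $\psi=\varphi_{L-1}^S$. The NTK, its predictors, and its alignment are

$$\Theta(x,x')_{ij}=\langle\psi_i(x),\psi_j(x')\rangle,\qquad f_v(x;S)_i=\langle v,\psi_i(x)\rangle,\qquad \mathcal A_L(S)=\Big\|\,\mathbb E\,\tfrac1n\textstyle\sum_i y_i\psi_i(x)\Big\|^2 .$$

For a training set of size $M$ with stacked labels $\tilde y$ and kernel matrix $\tilde\Theta$, the alignment equals $\tilde y^{\sf T}\tilde\Theta\tilde y/(nM)^2$.

Let $v_t$ be the iterates of gradient descent on $v\mapsto\mathcal L(f_v)$, with $v_0=0$ and step size $1/(2K)$. Put $\mathcal L_{L,t}(S)=\mathcal L(f_{v_t})$. The first pair of inequalities below is Theorem 1 of Khalafi et al. in our normalization.

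**Lemma 1.** *For every $t\ge1$ and every $v$, we have $\|v_t\|\le t$ and*

$$\frac{\mathcal A_L(S)}{K}\le\mathcal L(0)-\mathcal L_{L,t}(S)\le\frac{2t\,\mathcal A_L(S)}{K},\qquad \sqrt{\mathcal L_{L,t}(S)}\le\sqrt{\mathcal L(f_v)}+\sqrt{\frac K{2t}}\,\|v\| .$$

Thus a graph has non-vanishing alignment exactly when a bounded number of steps makes non-vanishing progress.

## 3 Graph Selection Matches Dense Networks

### 3.1 The Optimal Graph for a Graph Filter

A graph filter predicts $Hx$, where $H=\sum_{k<K}h_kS^k$ is symmetric. Put $C_{XY}=\frac12\mathbb E[xy^{\sf T}+yx^{\sf T}]$. Expanding the square gives the following.

**Proposition 1.** *If $\mathbb E\,xx^{\sf T}=\alpha I$ with $\alpha>0$, then every symmetric $H$ satisfies*

$$\mathcal L(H)=\mathcal L(0)-\frac{\|C_{XY}\|_F^2}{\alpha n}+\frac\alpha n\,\|H-\alpha^{-1}C_{XY}\|_F^2 .$$

In this setting the cross-covariance graph is optimal, and every optimal graph commutes with it. Two tasks can share an optimal graph only if their cross-covariances commute. We next show that these restrictions disappear for deep non-linear GNNs.

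### 3.2 The Optimal Graph for a Deep GNN

**Definition 3 (Dense networks).** For $P,B\ge1$, the class $\mathcal N_n(P,B)$ consists of the maps $x\mapsto z_P\in\mathbb R^n$ given by

$$z_0=x,\qquad z_p=\tanh(W_pz_{p-1}+b_p),\qquad \dim z_p\le Bn,\quad\|W_p\|\le B,\quad\|b_p\|\le B\sqrt n .$$

We put $\mathrm{opt}_n(P,B)=\inf_{f\in\mathcal N_n(P,B)}\mathcal L(f)$.

**Storing many matrices in eight.** We first remove the obstruction from parameter counting. A *word* is a product of letters and their inverses.

**Theorem 1 (Space-filling words).** *For every $N\ge1$ and $0<\varepsilon\le1$, there are an integer $m_0$ and words $w_1,\dots,w_N$ in eight letters, of length at most $20(401/\varepsilon)^{4N}$, with the following property. For all $m\ge m_0$ and all $U_1,\dots,U_N\in\mathrm U(m)$, some $A\in\mathrm U(m)^8$ satisfies*

$$\|w_r(A)-U_r\|\le\varepsilon\qquad(1\le r\le N).$$

The words depend on neither $m$ nor the targets. Applying $w_r(A)$ to a vector takes only matrix-vector products, which a GNN can perform.

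**Writing the matrices into a graph.** We need room for the real and imaginary parts of eight unitaries and for one more matrix. We also need links that carry vectors between groups of nodes, and each node must be able to identify its group.

**Lemma 2.** *For all $\varepsilon,\gamma\in(0,1)$ there are $k\ge19$, $\eta>0$ and $n_0$ such that the following holds. For $n\ge n_0$ and $S_0\in\mathbb S_n$, the nodes can be partitioned into ordered blocks $V_0,\dots,V_k$, with $|V_0|\le\gamma n$ and $|V_1|=\dots=|V_k|=m$. For any real $m\times m$ contractions $G_1,\dots,G_{17}$, there is then $S\in\mathbb S_n$ with $\|S-S_0\|\le\varepsilon$ and*

$$S[V_{a+1},V_a]=\eta I\quad(1\le a<k),\qquad S[V_{a+2},V_a]=\eta G_a\quad(1\le a\le17), \tag{2}$$

$$(S\mathbf 1)_i\equiv\frac{a\eta}{k+1}\pmod\eta\qquad(i\in V_a,\ 0\le a\le k). \tag{3}$$

*If closeness to $S_0$ is not required, one may take $k=19$.*

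**Decoding.** It is convenient to allow general non-linearities at first.

**Definition 4 (Graph program).** A graph program of length $D$ computes $Z_0=[x,\mathbf 1]$ and $Z_\ell=\phi_\ell(Z_{\ell-1}^S)$ for $1\le\ell\le D$. Each $\phi_\ell$ is a bounded Lipschitz map between finite-dimensional Euclidean spaces, applied to each row. The outputs are designated columns of $Z_D$.

**Lemma 3.** *For all $P,B,T\ge1$ and $\varepsilon\in(0,1)$, there are an integer $n_0$ and a graph program with outputs $F_1,\dots,F_T$ such that the following holds. Let $n\ge n_0$, $S_0\in\mathbb S_n$ and $f_1,\dots,f_T\in\mathcal N_n(P,B)$, and let $\mu_1,\dots,\mu_T$ be laws on $[-1,1]^n$. Then some $S\in\mathbb S_n$ with $\|S-S_0\|\le\varepsilon$ satisfies*

$$\mathbb E_{x\sim\mu_j}\|F_j(x;S)-f_j(x)\|_n^2\le\varepsilon^2\qquad(1\le j\le T).$$

*If $P=B=1$ and closeness to $S_0$ is not required, the length is at most $(C/\varepsilon)^{CT}$ for an absolute constant $C$.*

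**From programs to kernels.** A limit of maps $F(x;S)$ is called *uniform* if it holds in $\|\cdot\|_n$, uniformly over all $n$, all $S\in\mathbb S_n$ and all $x\in[-1,1]^n$.

**Lemma 4.**

1. *Each output of a program of length $D$ is a uniform limit of $L$-layer GNNs, for every $L\ge2D+1$.*
2. *Each $L$-layer GNN is a uniform limit of predictors $f_v$ of the $L$-layer NTK.*
3. *For all $L,\rho,\varepsilon$ there are $P,B$ such that, for all $n$, $S\in\mathbb S_n$ and $\|v\|\le\rho$, some $f\in\mathcal N_n(P,B)$ satisfies $\sup_x\|[f_v(x;S)]_1-f(x)\|_n\le\varepsilon$.*

These lemmas yield our main result.

**Theorem 2 (The optimal graph).** *Let $\varepsilon\in(0,1)$.*

1. *For all $P,B,T\ge1$ there are $n_0$, $L_0$ and a function $t_0(L)$ with the following property. For any $n\ge n_0$, any $T$ tasks on $n$ nodes, and any $S_0\in\mathbb S_n$, there is one $S\in\mathbb S_n$ with $\|S-S_0\|\le\varepsilon$ such that each task satisfies*
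$$\mathcal L_{L,t}(S)\le\mathrm{opt}_n(P,B)+\varepsilon\qquad\text{for all }L\ge L_0,\ t\ge t_0(L).$$
2. *For all $L,t$ there are $P,B$ such that every $n$, every task and every $S\in\mathbb S_n$ satisfy*
$$\mathrm{opt}_n(P,B)\le\mathcal L_{L,t}(S)+\varepsilon .$$

**Corollary 1.** *Identity (1) holds for every sequence of tasks. It remains true if $S$ is confined to a ball of fixed positive radius about arbitrary graphs $S_0^{(n)}\in\mathbb S_n$. Moreover, the following are equivalent:*

- *$\liminf_n\sup_S\mathcal A_L(S)>0$ for some $L$;*
- *$\liminf_n\big(\mathcal L(0)-\mathrm{opt}_n(P,B)\big)>0$ for some $P,B$.*

**Remark 1 (Cross-covariance graphs).** Let $x$ be uniform on the cube and $y_i=x_{i+1}x_{i+2}$, with indices modulo $n$. Then $C_{XY}=0$ and the input covariance is a multiple of $I$. On either graph, a GNN acts on each node separately and cannot beat the zero predictor. The right side of (1) is zero, since one can repeat a fixed two-variable network at every node. So an arbitrarily small perturbation of either graph makes the task learnable to any given accuracy.

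**Remark 2 (Training all layers).** Part 1 of Theorem 2 also holds for the NTK of all layers, with a smaller step size. Its feature map contains $\psi$ as a direct summand and has $\|\cdot\|_n$ bounded in terms of $L$ and $K$. The proof uses nothing else about the kernel.

**Alignment and generalization.** Take $M=\lfloor n/4\rfloor$ training pairs of independent random sign vectors, as the columns of $X$ and $Y$. With probability tending to one, $X$ has full column rank and $\|YX^\dagger\|\le4$ (Bai and Yin, 1993). The network $\tanh(\beta YX^\dagger x)$ fits these pairs to any given accuracy for a large constant $\beta$. By Theorem 2, some graph lets the NTK fit them in a bounded number of steps, although the test loss is at least $1$. High alignment is therefore no evidence of generalization when the graph was chosen from the same labels.

### 3.3 The Depth Needed to Share a Graph

Let $x$ be uniform on $[-1,1]^n$. Say that *depth $L$ serves $T$ linear tasks to accuracy $\varepsilon$* if there are bounds on the width and on the taps, independent of $n$, for which the following holds. For all large $n$ and all real $n\times n$ contractions $W_1,\dots,W_T$, there are one $S\in\mathbb S_n$ and $L$-layer GNNs $\Phi_1,\dots,\Phi_T$ within these bounds such that

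$$\mathbb E\,\|\Phi_j(x;S)-W_jx\|_n^2\le\varepsilon^2\qquad(1\le j\le T).$$

Let $L^*(T,\varepsilon)$ be the least such depth.

**Theorem 3 (Capacity of a graph).** *There are absolute constants $c,C>0$ such that, for all $T\ge1$ and $\varepsilon\in(0,1)$,*

$$\frac1{K+1}\Big(\frac c\varepsilon\Big)^{2T-1}\le L^*(T,\varepsilon)\le\Big(\frac C\varepsilon\Big)^{CT}.$$

For small $\varepsilon$ and large $L$, one graph therefore serves $\Theta(\log L/\log(1/\varepsilon))$ arbitrary linear tasks. No fixed increase of the width or of the taps changes this order.

## 4 Reproducibility Statement

Appendix C contains all proofs and begins with the published results they use. No step relies on numerical verification, and we report no experiments.

# Appendices

## A Additional Literature Review

**Selecting graphs by alignment.** Khalafi et al. (2023) is the closest work and the source of our question. Yang et al. (2023) relate the training of GNNs to the alignment of the kernel with a given graph. Abbahaddou (2026) gives a criterion for ranking candidate GSOs. These works do not determine the optimum over all graphs for a non-linear GNN.

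**Simulation by shared weights.** A network with tied weights can simulate an untied one if its width is multiplied by the depth (Bai et al., 2019). For a GNN this means adding nodes. Universality results for message passing let the network grow with the graph (Loukas, 2020). Bit extraction stores many numbers in one weight (Bartlett et al., 1998), but separating digits after an inner product of length $n$ calls for a gain that grows with $n$. Our decoder is independent of $n$. Lemma 4 is a version, uniform over graphs, of the familiar relation between networks and compositional kernels (Daniely et al., 2016).

**Free probability.** The trace-preserving flow in Step 1 of the proof of Theorem 1 comes from the proof that the free group factors are isomorphic (OpenAI, 2026). So does the idea of steering a long word by a small motion of its letters. Related approximations of new free generators by words appear in arXiv:2612.45955. Those results concern von Neumann algebras, and we reprove the part we need. We add the $N$-stage construction with length $(C/\varepsilon)^{4N}$ and the passage to arbitrary finite matrices in operator norm. The estimate in Step 2 uses the standard splitting of free generators into lengthening and shortening parts, as in Haagerup (1979).

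## B Discussion

For deep GNNs on large graphs, selecting the graph and then training a kernel model reaches the same loss as training a dense network. Since suitable graphs lie in every ball, good performance of a sufficiently deep GNN places no constraint on the operator-norm neighborhood in which its graph lies. A preference for $C_{XY}$ must rest on shallow depth, a limited training budget, or assumptions on the data.

The results have limitations. We do not identify the maximizer of alignment at a fixed small depth. We give no useful bounds on $n_0$, on $t_0$ or on the width, and the exponents in Theorem 3 differ by a constant factor. Our graphs are dense and signed. They are built from a dense network that already solves the task, so the proof gives no faster way to learn from data.

## C Additional Proofs

### C.1 Published Results Used

**(F1)** (Voiculescu, 1986.) Free, centered, self-adjoint elements $a_i$ of a C\*-algebra with faithful trace $\tau$ satisfy $\|\sum_i a_i\|\le\max_i\|a_i\|+2(\sum_i\tau(a_i^2))^{1/2}$.

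**(F2)** (Collins and Male, 2014, Theorem 1.4.) Strong convergence means convergence of the normalized traces and the operator norms of all $*$-polynomials. Suppose deterministic matrices converge strongly to elements of a C\*-algebra with faithful trace. Then they converge strongly, almost surely, jointly with finitely many independent Haar unitary matrices. In the limit, the latter are free Haar unitaries that are free from the former.

**(F3)** (Marcus et al., 2015, Theorem 6.1.) For every $\eta>0$ there is $r$ with the following property. If $Z$ is a square matrix with zero diagonal and $\|Z\|\le2$, its indices can be partitioned into $r$ classes $I$ with $\|Z[I,I]\|\le\eta$. The cited theorem is for Hermitian matrices. The general case follows by taking a common refinement of the partitions for the Hermitian and skew-Hermitian parts.

**(F4)** (Warren, 1968; Pollack and Roy, 1993.) If $s\ge\nu$, then $s$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(8eDs/\nu)^\nu$ sign patterns in $\{-1,0,1\}^s$.

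**(F5)** (Cybenko, 1989.) Networks with one hidden $\tanh$ layer and biases are dense in the continuous functions on any compact subset of $\mathbb R^d$.

**(F6)** (Geman, 1980.) An $n\times n$ matrix with i.i.d. centered entries of variance $1$, drawn from a fixed bounded law, has norm $(2+o(1))\sqrt n$ with probability tending to one.

### C.2 Proof of Lemma 1

Let $J$ be the map $v\mapsto f_v$, into the Hilbert space with squared norm $\mathbb E\|\cdot\|_n^2$. Since $\|\psi\|_n^2\le K$, the operator $E=JJ^*/K$ has spectrum in $[0,1]$. Also $\mathcal A_L(S)=K\langle y,Ey\rangle$.

The update is $v_{t+1}=v_t+K^{-1}J^*(y-Jv_t)$, so the residual is $y-Jv_t=(I-E)^ty$. Its norm is at most $1$, which gives $\|v_{t+1}-v_t\|\le1$. The bounds involving the alignment follow from $\lambda\le1-(1-\lambda)^{2t}\le2t\lambda$ on $[0,1]$. For the last bound, write

$$(I-E)^ty=(I-E)^t(y-Jv)+(I-E)^tJv$$

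and use $\lambda(1-\lambda)^{2t}\le1/(2t)$. ∎

### C.3 Proof of Theorem 1

Let $\Gamma$ be the free group on $\mathsf a,\mathsf b,\mathsf c,\mathsf d$, with identity $e$. Let $\lambda$ be its left regular representation on real $\ell^2(\Gamma)$. We first treat random targets with these four letters.

**Step 1: a flow that preserves freeness.** Let $h=(h_1,h_2)$ be a pair of finitely supported real functions on $\Gamma$. There is a unique map $\partial$ from $\Gamma$ to such functions with

$$\partial(gg')=\partial g+\lambda(g)\,\partial g',\qquad \partial\mathsf a=\partial\mathsf b=0,\quad\partial\mathsf c=h_1,\quad\partial\mathsf d=h_2 .$$

Let $A$ be a 4-tuple of unitaries and $Y$ a skew-adjoint element in a unital C\*-algebra. Put $Y_g=g(A)Yg(A)^*$ and $\Xi(u)=\sum_gu(g)Y_g$. Keeping $Y$ fixed, evolve $A=A(s)$ by

$$\dot A_z=\Xi(\partial z)A_z,\qquad z\in\{\mathsf a,\mathsf b,\mathsf c,\mathsf d\}. \tag{4}$$

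With inverses read as adjoints, the vector field is polynomial in $(A,A^*)$, and $\Xi$ is skew-adjoint. Hence the solution stays unitary, exists for all $s$, and is real analytic. The identity $\Xi(\lambda(g)u)=g(A)\Xi(u)g(A)^*$ and the product rule give, for all $g\in\Gamma$,

$$\frac d{ds}\,g(A)=\Xi(\partial g)\,g(A),\qquad \frac d{ds}\,Y_g=\sum_{g'}(\partial g)(g')\,[Y_{g'},Y_g]. \tag{5}$$

Now suppose that the algebra has a faithful trace $\tau$, that $A(0)$ consists of free Haar unitaries, and that $Y$ is free from $A(0)$. *We claim that the joint $*$-distribution of $(A(s),Y)$ does not depend on $s$.*

Every $*$-monomial in $(A,Y)$ has the form $p\,g(A)$, where $p$ is a polynomial in the variables $Y_{g'}$. Regard $p$ as a formal polynomial, and let $F_{p,g}(s)$ be the trace of $p\,g(A)$ at time $s$. By (5), $F_{p,g}'=F_{\tilde p,g}$ for another polynomial $\tilde p$ and the same $g$. By analyticity, it suffices to prove $F'_{p,g}(0)=0$ for all $p$ and $g$.

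At time $0$, consider a nonempty product of centered polynomials in $Y_{g_1},\dots,Y_{g_k}$ with $g_i\ne g_{i+1}$, followed by any $g(A)$. This is an alternating product of centered polynomials in $Y$ and non-trivial group elements, so its trace is zero. It follows that the $Y_{g'}$ are free. Since every polynomial in the $Y_{g'}$ is a scalar plus a sum of such products, it also follows that $F_{p,g}(0)=0$ for every $p$ when $g\ne e$. This settles the case $g\ne e$.

For $g=e$, equation (5) writes $F'_{p,e}(0)$ as a finite linear combination of derivatives of the following kind. One replaces a single variable $Y_{g''}$ by $e^{sY_{g'}}Y_{g''}e^{-sY_{g'}}$, fixes the others, and differentiates $\tau(p)$ at $s=0$. If $g'=g''$, nothing changes. Otherwise, let $\mathcal B$ be the unital C\*-algebra generated by the other variables. The conjugating unitary lies in $\mathcal B$, so it maps $\mathcal B$ to itself. The conjugated variable is therefore still free from $\mathcal B$, and it has the same distribution as before. Thus $\tau(p)$ is unchanged. All these derivatives vanish, which proves the claim.

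In particular, the $Y_g$ remain free. If $\tau(Y)=0$ and $\|Y\|\le\pi$, then (F1) gives, at all times,

$$\|\Xi(u)\|\le3\pi\|u\|_{\ell^2}. \tag{6}$$

**Step 2: words with a well-conditioned derivative.** For $\ell\ge5$ put

$$\omega_\ell=u_1z_1u_2z_2\cdots u_{2\ell}z_{2\ell},\qquad u_j=\mathsf b^j\mathsf a\,\mathsf b^{-j},$$

where $z_j=\mathsf c$ for odd $j$ and $z_j=\mathsf d$ for even $j$. The length is at most $4\ell^2+6\ell\le10\ell^2$. Let $p_j$ be the prefix of $\omega_\ell$ ending in $u_j$. Then

$$\partial\omega_\ell=R_\ell h:=\sum_{j\text{ odd}}\lambda(p_j)h_1+\sum_{j\text{ even}}\lambda(p_j)h_2 .$$

We show that

$$\tfrac13\sqrt\ell\,\|\xi\|\le\|R_\ell^*\xi\|\le3\sqrt\ell\,\|\xi\|. \tag{7}$$

The homomorphism that erases $\mathsf c$ and $\mathsf d$ sends $p_j$ to $u_1\cdots u_j$. These images form a free family, so the $p_j$ do too. The restriction of $\lambda$ to the subgroup they generate is a multiple of its regular representation. We may therefore work in the free group on the $p_j$.

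Let $\|\xi\|=1$, and let $E_j$ project onto the reduced words that begin with the letter $p_j$. Then $\sum_j\|E_j\xi\|^2\le1$. The two components of $R_\ell^*\xi$ are the sums of $\lambda(p_j^{-1})\xi$ over odd and over even $j$. Split each term as

$$\lambda(p_j^{-1})(1-E_j)\xi+\lambda(p_j^{-1})E_j\xi .$$

The first parts are supported on words beginning with $p_j^{-1}$, so they are mutually orthogonal. Their contribution to $R_\ell^*\xi$ has squared norm in $[2\ell-1,2\ell]$. By the Cauchy–Schwarz inequality in each component, the contribution of the second parts has squared norm at most $\ell$. Hence

$$\sqrt{2\ell-1}-\sqrt\ell\le\|R_\ell^*\xi\|\le\sqrt{2\ell}+\sqrt\ell ,$$

which gives (7).

**Step 3: $N$ flows at separated scales.** Put $q=\lceil400/\varepsilon\rceil$, $\ell_r=q^{2r}$ and $\bar w_r=\omega_{\ell_r}$. By (7), the equation $R_{\ell_r}h=\delta_e$ has a solution of norm at most $3q^{-r}$. Truncating it gives a finitely supported $h^{(r)}$ with

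$$\|h^{(r)}\|\le3q^{-r},\qquad\|R_{\ell_r}h^{(r)}-\delta_e\|\le\varepsilon/50 .$$

Given a 4-tuple $A^0$ of unitaries and skew-adjoint $Y^1,\dots,Y^N$, obtain $A^r$ from $A^{r-1}$ by running (4) for unit time with $h=h^{(r)}$ and $Y=Y^r$. Define

$$\mathcal E_r=\bar w_r(A^N)-e^{Y^r}\bar w_r(A^{r-1}).$$

Consider the *free model*. There the entries of $A^0$ are Haar unitaries, each $-iY^r$ is uniform on $[-\pi,\pi]$, and all these elements are free with respect to a faithful trace. By Step 1 and induction, $A^{r-1}$ consists of free Haar unitaries. It lies in the C\*-algebra generated by $A^0,Y^1,\dots,Y^{r-1}$, so it is free from $Y^r$. Thus (6) applies at every stage.

During stage $r$, equations (5) and (6) show that $e^{-sY^r}\bar w_r(A(s))$ moves at speed at most $3\pi\varepsilon/50$. During a later stage $r'$, the element $\bar w_r(A(s))$ moves at speed at most

$$3\pi\|R_{\ell_r}h^{(r')}\|\le27\pi q^{\,r-r'} .$$

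In the free model, therefore,

$$\|\mathcal E_r\|\le\frac{3\pi\varepsilon}{50}+\frac{27\pi}{q-1}<\frac\varepsilon2. \tag{8}$$

**Step 4: random matrices.** Let the entries of $A^0$ and $Z_1,\dots,Z_N$ be independent Haar matrices in $\mathrm U(m)$. Let $Y^r$ be the principal logarithm of $Z_r$.

We may write $Y^r=V_r\Delta_rV_r^*$, where the $V_r$ are Haar and $\Delta_r$ is diagonal with sorted entries, all independent. The eigenangles of $Z_r$ become uniformly distributed. Hence $\|\Delta_r-\Delta\|\to0$ in probability, where $\Delta=i\,\mathrm{diag}(-\pi+2\pi j/m)_{j\le m}$. Applying (F2) to $\Delta$, $A^0$ and the $V_r$ shows that $(A^0,Y^1,\dots,Y^N)$ converges strongly, in probability, to the free model.

The construction of $\mathcal E_r$ can be carried out in the universal C\*-algebra generated by four unitaries and $N$ skew-adjoint elements of norm at most $\pi$. By uniqueness of solutions to (4), it commutes with unital $*$-homomorphisms. So $\mathcal E_r$ is a limit of $*$-polynomials, uniformly over all models. Consequently (8) holds for the matrices, for all $r$, with probability tending to one.

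Given $A^0,Z_1,\dots,Z_{r-1}$, the matrix $e^{Y^r}\bar w_r(A^{r-1})=Z_r\bar w_r(A^{r-1})$ is Haar distributed. These $N$ matrices are thus independent and Haar. It follows that the compact set

$$\mathcal G=\Big\{V\in\mathrm U(m)^N:\ \max_r\|\bar w_r(A)-V_r\|\le\varepsilon/2\ \text{ for some }A\in\mathrm U(m)^4\Big\}$$

has Haar measure greater than $1/2$ for all large $m$.

**Step 5: arbitrary matrices.** Let $U\in\mathrm U(m)^N$. The sets $\mathcal G$ and $\mathcal GU^{-1}$ must intersect, so there is $V$ with $V\in\mathcal G$ and $VU\in\mathcal G$. Let $A'$ and $A''$ be the corresponding 4-tuples. Then

$$w_r(A',A''):=\bar w_r(A')^{-1}\,\bar w_r(A'')$$

is within $\varepsilon$ of $U_r$. This word has eight letters and length at most $20q^{4N}$. ∎

### C.4 Proof of Lemma 2

Put $\eta=\varepsilon/26$ and take $r$ from (F3). Put $\beta=\gamma/(100r^2)$ and $m=\lfloor\beta n\rfloor$.

Apply (F3) to the off-diagonal part of $S_0$. Discard the classes with fewer than $\gamma n/(4r)$ nodes, which loses at most $\gamma n/4$ nodes. Order the remaining classes. Any two disjoint subsets $I,I'$ of one class satisfy $\|S_0[I,I']\|\le\eta$.

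To join consecutive classes, choose in each class disjoint entry and exit sets of size $p=\lfloor\gamma n/(8r)\rfloor$. Let $Z$ be the submatrix of $S_0$ between one exit set and the next entry set. Since $\|Z\|_F^2\le p$, some cyclic shift of its columns has a diagonal whose squares sum to at most $1$. Make this shift, and delete the at most $\eta^{-2}$ indices whose diagonal entries exceed $\eta$ in absolute value.

Applying (F3) to the off-diagonal part of what remains gives a principal submatrix of norm at most $2\eta$. Its size is at least $(p-\eta^{-2})/r$, which exceeds $m$ for large $n$. Choose $m$ of its indices. Their rows form the last block of the one class, and their columns form the first block of the next.

Cut the rest of each class into blocks of size $m$, losing at most $rm\le\gamma n/100$ more nodes. Every class has at least $25$ blocks, and there are at least $(1-\gamma/2)/\beta$ blocks in total. Keep the first $k=\lfloor(1-\gamma/2)/\beta\rfloor$ of them, and put all other nodes in $V_0$. Then $|V_0|\le\gamma n$ for large $n$. The blocks $V_1,\dots,V_{19}$ lie in one class, so every submatrix of $S_0$ in a position named in (2) has norm at most $2\eta$.

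Start from $(1-\varepsilon/2)S_0$, and overwrite these submatrices and their transposes as in (2). Each changes by at most $3\eta$. They lie on four block diagonals, so the total change is at most $12\eta$. Then add a diagonal matrix with entries in $[0,\eta)$ to obtain (3). Since $13\eta=\varepsilon/2$, we have $\|S\|\le1$ and $\|S-S_0\|\le\varepsilon$.

For the last assertion, take any $19$ blocks of size $\lfloor n/19\rfloor$, start from the zero matrix, and use $\eta=1/5$. ∎

### C.5 Proof of Lemma 3

**Step 1: reduction to words.** Choose $\gamma\le1/2$ with $(B^P+1)\sqrt\gamma\le\varepsilon/3$, and take the blocks of Lemma 2. Then $km\le n\le2km$. Each $f_j$ is $B^P$-Lipschitz, so setting its inputs and outputs on $V_0$ to zero changes it by at most $\varepsilon/3$ in $\|\cdot\|_n$.

Cut the input and output into *chunks* in $\mathbb R^m$ according to $V_1,\dots,V_k$. Pad each hidden layer with zeros and cut it into $k'=\lceil2Bk\rceil$ chunks. Write each bias chunk $b$ as $(b\mathbf 1^{\sf T}/m)\mathbf 1$. Every chunk of every layer then has the form

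$$\tanh\Big(\sum_rM_rz_r\Big).$$

Here the sum has at most $k'+1$ terms, each $z_r$ is a chunk of the previous layer or $\mathbf 1$, and $\|M_r\|\le\Lambda:=B\sqrt{2k}$. The $T$ networks involve $N\le TPk'(k'+1)$ matrices $M_r$ in total.

A real contraction with singular value decomposition $O_1\Sigma O_2^{\sf T}$ is the entrywise real part of the unitary $O_1(\Sigma+i\sqrt{I-\Sigma^2})O_2^{\sf T}$. So $M_r=\Lambda\,\mathrm{Re}\,U_r$ with $U_r$ unitary. Apply Theorem 1 with accuracy $\theta$, and replace $M_r$ by $\tilde M_r=\Lambda\,\mathrm{Re}\,w_r(A)$. Call the resulting networks $\tilde f_j$.

All chunks have norm at most $\sqrt m$. If $e_p\sqrt m$ is the largest error in a chunk of layer $p$, then $e_0=0$ and

$$e_p\le(k'+1)\Lambda\,(\theta+e_{p-1}).$$

The choice $\theta=\varepsilon/\big(3P((k'+1)\Lambda)^P\big)$ gives $e_P\le\varepsilon/3$. Hence

$$\sup_x\|\tilde f_j(x)-f_j(x)\|_n\le2\varepsilon/3. \tag{9}$$

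**Step 2: the graph.** Let $O$ be a Haar orthogonal $m\times m$ matrix. Let $G_1,\dots,G_{16}$ be the real and imaginary parts of the eight matrices $OA_iO^{\sf T}$, and let $G_{17}=O$. Take $S$ from Lemma 2. The rotation will keep intermediate vectors from concentrating on a few nodes.

**Step 3: an exact computation.** A *register* is a column supported on one of $V_1,\dots,V_k$, viewed as a vector in $\mathbb R^m$. If $u$ is a register on $V_b$ and $S[V_a,V_b]=\eta G$, then the restriction of $\eta^{-1}Su$ to $V_a$ is exactly $Gu$. The other entries of $S$ play no role.

By (2) and the symmetry of $S$, one such *move* can copy a register to an adjacent block. It can also multiply a register by $G_a$ or $G_a^{\sf T}$, while passing between $V_a$ and $V_{a+2}$. We also allow linear combinations of registers, and we store a complex vector as two registers. An absolutely bounded number of these instructions applies $OA_iO^{\sf T}$, or its inverse, to a complex vector on $V_1$.

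Compute each chunk of each $\tilde f_j$, one letter at a time, from the identity

$$\sum_r\tilde M_rz_r=O^{\sf T}\sum_r\Lambda\,\mathrm{Re}\big(w_r(OAO^{\sf T})\,Oz_r\big).$$

Combine the final move by $O^{\sf T}$ with $\tanh$ in a single instruction. At the end, move the output chunks to their blocks and add them. The list of instructions depends only on $P,B,T,\varepsilon$.

Every register in this computation is of one of two kinds:

- its entries lie in $[-1,1]$; or
- it equals $Ou$, where $u$ does not depend on $O$ and $\|u\|\le\Lambda'\sqrt m$.

The constant $\Lambda'$ depends only on the list of instructions.

**Step 4: a bounded program.** By (3), the indicator $\chi_a$ of $V_a$ is a fixed $\eta$-periodic, piecewise linear function of $S\mathbf 1$. The first step of the program computes all the $\chi_a$ and the input registers $\chi_a\cdot[x]_1$, with products taken entrywise. The column $\chi_1$ also serves as the register $\mathbf 1$.

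Fix $R\ge1$. Each later step keeps the existing columns, clipped to $[-R,R]$, which does not alter them. It then appends one of

$$[\chi_a]_1\cdot[\eta^{-1}Su]_R,\qquad[\chi_a]_1\cdot\tanh(\eta^{-1}Su),\qquad[\text{a linear combination}]_R .$$

These are bounded Lipschitz functions of the rows of $Z^S$, so they define a graph program.

The program differs from the exact computation only through clipping. Clipping does not affect exact registers of the first kind. For those of the second kind,

$$\mathbb E_O\|Ou-[Ou]_R\|^2\le R^{-2}\sum_i\mathbb E_O(Ou)_i^4\le3\Lambda'^4m/R^2 .$$

Each instruction is Lipschitz in its input registers, with a constant independent of $R$, $n$ and $O$. The error in a new register is thus at most a constant times the errors in its inputs, plus the clipping error of its exact value. By induction, for every $x$,

$$\mathbb E_O\|F_j(x;S)-\tilde f_j(x)\|_n^2\le C'/R^2,$$

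where $C'$ depends only on the list of instructions.

Choose $R$ with $TC'/R^2\le\varepsilon^2/9$. Average over $x\sim\mu_j$ and sum over $j$. Some $O$ makes this sum at most $\varepsilon^2/9$. Together with (9), this proves the error bound.

Finally, suppose $P=B=1$ and $k=19$. Then $N=O(T)$ and $1/\theta=O(1/\varepsilon)$. The number of instructions is $O(N(401/\theta)^{4N})$, which is at most $(C/\varepsilon)^{CT}$. ∎

### C.6 Proof of Lemma 4

We use (F5) in the following form. Let $\phi$ be continuous and real valued on $\mathbb R^d$, with $|\phi|\le c$. Approximate $\operatorname{artanh}((1-\theta')\phi/c)$ for small $\theta'$. This gives a network $\zeta$ with one hidden layer such that $|c\tanh\zeta-\phi|\le\theta$ on the ball of radius $R$. The error is at most $2c$ everywhere. By Markov's inequality, every $U\in\mathbb R^{n\times d}$ satisfies

$$\|c\tanh\zeta(U)-\phi(U)\|_n\le\theta+2c\|U\|_n/R. \tag{10}$$

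**Part 1.** Call a map *available at level $\ell$* if it is a uniform limit of maps $Q_\ell M$, where $Q_\ell$ is layer $\ell$ of a GNN and $M$ is a fixed matrix. Available maps are closed under uniform limits, concatenation, and linear combinations of columns. The constant column is available at every level.

If $Z$ is available at level $\ell$, then $\tanh(Z^SM+\mathbf 1b^{\sf T})$ is available at level $\ell+1$, by Lipschitz continuity. Suppose also that $Z$ has uniformly bounded entries. Then (10), applied to each coordinate, shows that $\phi(Z^S)$ is available at level $\ell+2$ for every bounded Lipschitz $\phi$. Moreover, $Z=\lim_{\theta\to0}\tanh(\theta Z)/\theta$ is available at level $\ell+1$. Hence $Z_D$ is available at every level from $2D$ on. The readout layer completes the proof.

**Finite-dimensional approximation of the features.** Parts 2 and 3 use the following claim.

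> For all $\ell$ and $\theta>0$, there are a finite-dimensional subspace $E\subset\mathcal H_\ell$ and a program of length $\ell$ whose final state $Z_\ell$ has rows in $E$ and satisfies $\|\varphi_\ell-Z_\ell\|_n\le\theta$ uniformly.

This is clear for $\ell=0$. Suppose it holds at level $\ell-1$, with subspace $E'$ and error $\theta'\le1$. Then $\|Z_{\ell-1}\|_n\le3$. The map $\sigma_\ell$ sends the ball of radius $R$ in $(E')^K$ to a compact set. That set lies within $\theta'$ of some finite-dimensional subspace $E$. Put $Z_\ell=\Pi_E\sigma_\ell(Z_{\ell-1}^S)$, where $\Pi_E$ is the orthogonal projection. Then

$$\|\varphi_\ell-Z_\ell\|_n\le\sqrt K\theta'+\theta'+3\sqrt K/R .$$

Taking $\theta'$ small and $R$ large proves the claim.

**Part 2.** We show by induction that each column of $Q_\ell$ is a uniform limit of maps $\langle a,\varphi_\ell\rangle$ with $a\in\mathcal H_\ell$. This is clear for $\ell=0$. By the inductive hypothesis, each column of $Q_\ell$ is a uniform limit of maps $\tanh\langle v,\varphi_{\ell-1}^S\rangle$. So fix such a $v$.

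By the claim, there is a finite-dimensional $E\subset\mathcal H_{\ell-1}^K$ that contains $v$ and satisfies $\|(I-\Pi_E)\varphi_{\ell-1}^S\|_n\le\theta$ uniformly. Write

$$g_\ell(u)=\langle\xi,u\rangle+g_\ell((I-\Pi_E)u),$$

where $\xi$ is a standard Gaussian vector in $E$, independent of the second term. The event $\Omega=\{\|\xi-v\|\le\theta\}$ has positive probability. Put $a=1_\Omega/\mathbb P(\Omega)\in\mathcal H_\ell$. Then $\langle a,\sigma_\ell(u)\rangle=\mathbb E[\tanh g_\ell(u)\mid\Omega]$, and so

$$\big|\langle a,\sigma_\ell(u)\rangle-\tanh\langle v,u\rangle\big|\le\theta\|u\|+\|(I-\Pi_E)u\| .$$

Applied to the rows of $\varphi_{\ell-1}^S$, this gives a uniform error of at most $\theta(\sqrt{2K}+1)$. The induction is complete, and the linear readout gives Part 2.

**Part 3.** By the claim and the proof of Part 1, $\varphi_{L-1}$ is uniformly within $\theta$ of a fixed linear image of a layer $Q$ of a fixed GNN. Hence $f_v$ is uniformly within $\rho\sqrt K\theta$ of $Q^Sh_v$, where $h_v$ is bounded over $\|v\|\le\rho$.

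Stack the columns of each layer of this GNN into one vector. A layer with $F$ columns becomes a dense layer of width $Fn$. Its weight matrix has the form $\sum_{k<K}H_{(k)}^{\sf T}\otimes S^k$, whose norm is bounded independently of $n$ and $S$. The constant input column becomes a bias of norm $O(\sqrt n)$.

Finally, approximate $[\,\cdot\,]_1$ by (10) with $c=1$ and $U=Q^Sh_v$. This adds two dense layers of the same kind and gives the required member of $\mathcal N_n(P,B)$. ∎

### C.7 Proof of Theorem 2 and Corollary 1

**Part 1.** Put $\theta=\varepsilon/24$. For each task choose $f_j\in\mathcal N_n(P,B)$ with $\sqrt{\mathcal L(f_j)}\le\sqrt{\mathrm{opt}_n(P,B)}+\theta$. Apply Lemma 3 with accuracy $\theta$ and the input laws of the tasks. Let $D$ be the length of the program, and put $L_0=2D+1$.

For each $L\ge L_0$, Lemma 4 gives vectors $v^{(j)}$ such that $f_{v^{(j)}}$ is uniformly within $\theta$ of $F_j$. These vectors depend on the program, but not on $n$, the tasks, or the graph. Choose $t_0(L)\ge1$ with $t_0(L)\ge K\max_j\|v^{(j)}\|^2/(2\theta^2)$. For $t\ge t_0(L)$, Lemma 1 gives

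$$\sqrt{\mathcal L_{L,t}(S)}\le\sqrt{\mathrm{opt}_n(P,B)}+4\theta .$$

Since $\mathrm{opt}_n(P,B)\le\mathcal L(0)\le1$, squaring proves Part 1.

**Part 2.** By Lemma 1, $\|v_t\|\le t$. Apply Part 3 of Lemma 4 with $\rho=t$ and accuracy $\varepsilon/3$. Clipping to $[-1,1]$ does not increase the loss, so

$$\sqrt{\mathrm{opt}_n(P,B)}\le\sqrt{\mathcal L_{L,t}(S)}+\varepsilon/3 .$$

Since $\mathcal L_{L,t}(S)\le1$, squaring proves Part 2.

**Corollary 1.** The two parts give the two inequalities in (1), with or without the restriction to a ball.

If $\mathcal A_L(S)\ge a$, then $\mathcal L_{L,1}(S)\le\mathcal L(0)-a/K$ by Lemma 1. Part 2 then gives a dense class that improves on $\mathcal L(0)$ by $a/(2K)$.

Conversely, suppose a dense class improves on $\mathcal L(0)$ by $a$ for all large $n$. Part 1 gives fixed $L,t$ and graphs with $\mathcal L(0)-\mathcal L_{L,t}(S)\ge a/2$. By Lemma 1, $\mathcal A_L(S)\ge aK/(4t)$. ∎

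### C.8 Proof of Theorem 3

**Upper bound.** Put $\theta=\varepsilon/2$ and $f_j(x)=\tanh(\theta W_jx)$, so that $f_j\in\mathcal N_n(1,1)$. The rows of $W_j$ have norm at most $1$, and the even moments of each $x_i$ are at most those of a standard Gaussian. Hence $\mathbb E(W_jx)_i^6\le15$. From $|\tanh u-u|\le|u|^3/3$ we obtain

$$\big(\mathbb E\|\theta^{-1}f_j(x)-W_jx\|_n^2\big)^{1/2}\le\sqrt{15}\,\theta^2/3\le\varepsilon/3 .$$

Apply the last assertion of Lemma 3 and Part 1 of Lemma 4, each with accuracy $\varepsilon\theta/3$. Multiply the readouts by $1/\theta$. The resulting GNNs do not depend on $n$ or on the $W_j$, and their error is at most $\varepsilon$. Their depth is at most $(C/\varepsilon)^{CT}$, after enlarging $C$.

**Lower bound.** Suppose depth $L$ serves $T$ linear tasks to accuracy $\varepsilon$. We show that the cross-covariances of the GNNs lie near a set parametrized by polynomials of low degree in few variables.

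Let $\Phi$ approximate $W$, and put $G=3\,\mathbb E[\Phi(x)x^{\sf T}]$. The functions $\sqrt3x_i$ are orthonormal, so Bessel's inequality gives $\|G-W\|_F\le\varepsilon\sqrt{3n}$. Integration by parts gives

$$G=\mathbb E[J(x)\Delta(x)],\qquad\Delta(x)=\tfrac32\,\mathrm{diag}(1-x_i^2),$$

where $J$ is the Jacobian of $\Phi$ in $x$. The bounds on the width and taps imply $\|J\Delta\|\le\Lambda$ for a constant $\Lambda$ independent of $n$.

An average of $J\Delta$ over $\lceil16\Lambda^2/\varepsilon^2\rceil$ independent inputs has mean squared Frobenius error at most $\varepsilon^2n/16$. Hence some such average $\hat G$ satisfies

$$\|\hat G-W\|_F\le2\varepsilon\sqrt n. \tag{11}$$

Pad all layers to the maximal width. By the chain rule, $J=M_L\Delta_{L-1}M_{L-1}\cdots\Delta_1M_1$. Here the $\Delta_\ell$ are diagonal, and each $M_\ell$ has degree at most $K$ in the taps and the entries of $S$ together.

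Treat the entries of $S$, the taps of all $T$ networks, and the entries of all sampled diagonal matrices as independent variables. Their number is $\nu=n(n+1)/2+O(n)$. The entries of $2\sqrt n\,(\hat G_1,\dots,\hat G_T)$ then form a polynomial map

$$\Psi:\mathbb R^\nu\to\mathbb R^d,\qquad d=Tn^2,$$

of degree at most $D=L(K+1)$.

Choose $2\sqrt n\,(W_1,\dots,W_T)$ uniformly in $[-1,1]^d$. By (F6), all the $W_j$ are contractions with probability at least $1/2$ for large $n$. By (11), at least half of the cube lies within distance $4\varepsilon\sqrt d$ of the image of $\Psi$.

Clip this image to the cube, which does not increase distances to points of the cube. Then round each coordinate down to the grid $-1+\varepsilon\mathbb Z$. The balls of radius $5\varepsilon\sqrt d$ about the rounded points cover half of the cube.

A rounded point is determined by the signs of the polynomials $\Psi_i-b$, where $b$ runs over the grid points in $[-1,1]$. The number of these polynomials lies between $d$ and $3d/\varepsilon$. For large $n$ we have $n^2/2\le\nu\le d$. By (F4), there are at most $(48eDT/\varepsilon)^\nu$ rounded points.

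Each ball has volume at most $(5\varepsilon\sqrt{2\pi e})^d$, which is at most a fraction $(11\varepsilon)^d$ of the cube. Therefore

$$\frac12\le\Big(\frac{48eDT}\varepsilon\Big)^{\nu}(11\varepsilon)^{Tn^2}.$$

Raise both sides to the power $2/n^2$ and let $n\to\infty$. This yields

$$L(K+1)=D\ge\frac{\varepsilon}{48eT}\,(11\varepsilon)^{-2T}\ge(16000\,\varepsilon)^{-(2T-1)},$$

which is the lower bound with $c=1/16000$. ∎
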